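# Classification with Predictive Parity: How Far the Meta-Algorithm Can Be Improved

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive parity asks that a classifier's positive predictions be about equally reliable in every group. This constraint is non-convex. The meta-algorithm of Celis, Huang, Keswani and Vishnoi enforces it up to an error $\varepsilon$, for $m$ sensitive attributes, by solving about $\varepsilon^{-m}$ linear programs. We show that this exponent is optimal for every $m$, including $m=1$: an algorithm running in time $\varepsilon^{-(m-\delta)}$ times a polynomial in the input size would refute the Strong Exponential Time Hypothesis.

We then fix one attribute with $p$ groups and characterize, unconditionally and up to one logarithmic factor, how many linear programs a black-box reduction must solve. For two groups the answer is $\tilde\Theta(\varepsilon^{-1/2})$. For three groups the exponent is strictly larger, between $0.515$ and $0.6$. For every $p$ it is below $1$, but it tends to $1$, with a deficit between $\tilde\Omega(p^{-1/2})$ and $O(p^{-1/3})$.

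## 1 Introduction

When a classifier flags defendants or patients, a flag should mean the same thing whichever group the person belongs to. Predictive parity formalizes this by comparing false discovery rates across groups. These rates condition on the classifier's own output, so a mixture of two fair classifiers can be unfair, and methods for linear constraints do not apply directly.

Celis et al. [7] handle this non-convexity by enumeration. For each attribute they guess the smallest group rate to within $\varepsilon$, which makes the constraints linear, and they return the best classifier found. With $m$ attributes this takes about $\varepsilon^{-m}$ linear programs.

One might expect to do much better. The guesses ignore everything learned from earlier programs. Moreover, a product of two variables can be approximated to within $\varepsilon$ on cells of side $\sqrt\varepsilon$. For this reason, quadratic programs with $m$ non-convex directions need only about $\varepsilon^{-m/2}$ convex programs [19].

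We show that no polynomial saving is possible in general, and that for one attribute the possible saving is governed by the number of groups (Table 1). We first prove a conditional lower bound against all algorithms, with exponent exactly $m$ (Section 3.1). We then give an adaptive reduction to the subroutine of [7], and prove it optimal up to a logarithmic factor for every number of groups (Section 3.2). Its cost is determined by an extremal problem on low-rank matrices, which we bound from both sides (Sections 3.3 and 4).

**Table 1.** Dependence on $\varepsilon$. The first row measures time, up to polynomial factors in the input size, and assumes the Strong Exponential Time Hypothesis (SETH). The other rows count linear programs and are unconditional.

| Setting | Upper bound in [7] | New lower bound | New upper bound |
|---|---|---|---|
| $m$ attributes, any algorithm | $\varepsilon^{-m}$ | $\varepsilon^{-m+o(1)}$ | |
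| One attribute, 2 groups | $\varepsilon^{-1}$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-1/2}\log(1/\varepsilon)$ |
| One attribute, 3 groups | $\varepsilon^{-1}$ | $\varepsilon^{-0.515}$ | $\varepsilon^{-0.6}\log(1/\varepsilon)$ |
| One attribute, $p$ groups | $\varepsilon^{-1}$ | $\varepsilon^{-1+O(p^{-1/3})}$ | $\varepsilon^{-1+\tilde\Omega(p^{-1/2})}$ |
| $m$ attributes, $p$ groups each | $\varepsilon^{-m}$ | $\varepsilon^{-m(1-O(p^{-1/3}))}$ | |

### 1.1 Related Work

Agarwal et al. [2] reduce linear fairness constraints to cost-sensitive classification. Alabi et al. [3] handle non-linear objectives using a grid with one dimension per group. When the classifier sees the sensitive attribute, optimal rules under predictive parity have been described explicitly; see Benger and Ligett [6] and the references there. Our running-time bound concerns the first model of [7], in which the attribute is not used for prediction. We know of no earlier lower bound on the exponent in [7].

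Pardalos and Vavasis [16] and Matsui [15] showed that a single non-convex product makes optimization over a polytope NP-hard. From them we take the idea of storing an assignment in the digits of one number and linearizing products of digits. Their problems admit the square-root saving above, so reaching exponent $m$ needs a different way of forcing integrality. Boveroux et al. [20] study the complexity of general linear programs with one parameter in the constraint matrix. Our contribution in this direction is the exact exponent of $1/\varepsilon$.

Our adaptive reduction uses dual cuts, as in generalized Benders decomposition [10]. Its lower bound uses midpoints, in the spirit of Lubin et al. [14]. The three-group construction is inspired by the vertical curves of Hausdorff dimension greater than two in the Heisenberg group, due to Antonelli and Young [5]. The many-group construction amplifies the low-rank approximation of the triangular matrix of Alon et al. [4]. Other borrowed tools are credited where they are used.

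## 2 Background and Notation

Let $\Im$ be a distribution of $(X,Z_1,\dots,Z_m,Y)$. The features $X$ lie in a finite set $\mathcal X$, the $Z_i$ are sensitive attributes, and $Y\in\{0,1\}$. A *group* is an event $\{Z_i=j\}$. A classifier $f:\mathcal X\to[0,1]$ predicts $1$ on $x$ with probability $f(x)$. For a group $G$, define

$$b_G(f)=\Pr[f=1\mid G],\qquad a_G(f)=\Pr[f=1,Y=0\mid G],\qquad q_G(f)=\frac{a_G(f)}{b_G(f)}.$$

Thus $b_G$ is the selection rate and $q_G$ is the false discovery rate. The functions $a_G$, $b_G$ and $\mathrm{err}(f)=\Pr[f\ne Y]$ are affine in $f$. Fix $\tau\in(0,1]$.

**Definition 2.1 (Fairness and approximate solutions).** A classifier is *$\varepsilon$-fair* if all its selection rates are positive and, over the groups of each attribute,

$$\min_G q_G(f)\ge\tau\max_G q_G(f)-\varepsilon .$$

For a class $\mathcal F$, consider the following program, which we assume feasible:

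$$\min_{f\in\mathcal F}\mathrm{err}(f)\quad\text{s.t. } f\text{ is $0$-fair.}\tag{$\rho$-Fair}$$

An *$\varepsilon$-solution* is an $\varepsilon$-fair $f\in\mathcal F$ whose error is at most the optimal value.

Celis et al. find an $\varepsilon$-solution by solving $\lceil\tau/\varepsilon\rceil^m$ programs of the form

$$\min_{f\in\mathcal F}\mathrm{err}(f)\quad\text{s.t. } \ell_G\, b_G(f)\le a_G(f)\le u_G\, b_G(f)\ \text{ for all } G.\tag{Group-Fair}$$

Their reduction treats $\mathcal F$ as a black box, and their solver for Group-Fair computes Lagrange multipliers. The following model includes both features.

**Definition 2.2 (Black-box reduction).** Fix $\gamma\in(0,1/4]$. Let $\mathcal F$ be the convex hull of finitely many classifiers, all with selection rates at least $\gamma$. The *profile* of $f$ is $(\mathrm{err}(f),(a_G(f),b_G(f))_G)$.

A *query* is a program $\min\{c(f):f\in\mathcal F,\ g_l(f)\le0\text{ for all }l\}$, where $c$ and the finitely many $g_l$ are affine in the profile. The oracle answers as follows.

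1. If the program has value $v$, it returns an optimal classifier, its profile, and multipliers $\lambda\ge0$ with $c+\sum_l\lambda_lg_l\ge v$ on $\mathcal F$.
2. If the program is infeasible, it returns $\lambda\ge0$ with $\sum_l\lambda_lg_l\ge1$ on $\mathcal F$.

A *reduction* makes adaptive queries and outputs a mixture of the returned classifiers. It must produce an $\varepsilon$-solution with probability at least $2/3$, for every instance and every valid oracle. For one attribute with $p$ groups, $Q_p(\varepsilon)$ is the least worst-case number of queries of a reduction.

**Remark 2.3.** Valid answers exist by linear programming duality. The model covers mixtures over a hypothesis class, as in [2]. It also covers the class of all classifiers with selection rates at least $\gamma$.

Throughout, $p\ge2$ and $\varepsilon$ is small. Implicit constants may depend on $p,m,\tau,\gamma$. Those in exponents, in Lemma 4.1 and in Appendix A are absolute unless they occur in Section 3.1, where $m$ is fixed.

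## 3 Theoretical Results

### 3.1 Reduction from Satisfiability to $\rho$-Fair

SETH [11] asserts that there is no $\delta'>0$ such that $k$-SAT on $n$ variables can be solved in time $O(2^{(1-\delta')n})$ for every $k$.

**Theorem 3.1 (The exponent $m$ is optimal).** Fix $m\ge1$, $\delta\in(0,1)$ and a rational $\tau\in(0,1)$. If $m=1$, we also allow $\tau=1$. Suppose an algorithm, given $\varepsilon$ and a rational table for $\Im$,

1. runs in time $\varepsilon^{-(m-\delta)}\mathrm{poly}(|\Im|)$, and
2. outputs an $\varepsilon$-fair $f\in[0,1]^{\mathcal X}$ whenever some deterministic classifier is $0$-fair and has all selection rates at least $1/4$.

Then, for some $\delta'>0$, satisfiability of fan-in-two circuits with $n$ inputs, size $S$ and depth $D$ can be decided in time $2^{(1-\delta')n+O(D)}\mathrm{poly}(S)$. In particular, SETH fails.

The meta-algorithm, with the linear constraints $b_G\ge1/4$ added, performs this task in time $\varepsilon^{-m}\mathrm{poly}(|\Im|,\log\frac1\varepsilon)$. The theorem demands nothing about accuracy. Its conclusion also contradicts the weaker version of SETH for circuits of polylogarithmic depth [1].

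We use two lemmas. The first shows that one attribute can multiply one number by many variables at once.

**Lemma 3.2 (Encoding products by groups).** Consider a system of constraints on $z\in\mathbb R^V$, each of the form

$$g(z)+T_i(z)h(z)\ge0\quad\text{for some }i\in[m].$$

Here $g,h,T_1,\dots,T_m$ are affine with rational coefficients in $[-2,2]$. For $m,\tau$ as in Theorem 3.1, one can construct in polynomial time a distribution $\Im$ and a number $\kappa=\Omega(1/V)$ such that:

1. any $z\in\{0,1\}^V$ satisfying all constraints with equality gives a deterministic $0$-fair classifier with selection rates at least $1/4$;
2. any $\varepsilon$-fair classifier gives a $z\ge0$ that violates each constraint by at most $2\varepsilon/\kappa^2$.

*Proof.* Let $\mathcal X=\{v,\bar v:v\in[V]\}$. To a classifier $f\neq0$, associate $z_v=Vf(v)/\sum_xf(x)$. For an affine form $g=g_0+\sum_vg_vz_v$, put $\hat g(v)=g_0+Vg_v$ and $\hat g(\bar v)=g_0$. Then

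$$g(z)=\frac{\sum_xf(x)\hat g(x)}{\sum_xf(x)}.\tag{1}$$

Let $\kappa=c/V$ for a small rational $c=c(\tau)>0$, and let $t_i=\tau/4+\kappa T_i$. Attribute $i$ gets the following groups, each described by two affine forms.

- A reference group has $\alpha=t_i/\tau$ and $\beta=1$.
- Each constraint with index $i$ has a group with $\alpha=t_i+\kappa^2g-\tau\kappa h/4$ and $\beta=1-\kappa h$.

For a constraint group,

$$\alpha-t_i\beta=\kappa^2(g+T_ih).\tag{2}$$

For small $c$, every group has $3/4\le\hat\beta\le5/4$ and $0\le\hat\alpha\le\hat\beta/3$. We choose $\Im$ so that, for a common factor $\theta>0$,

$$\Pr[X=x,G]=\theta\hat\beta_G(x),\qquad\Pr[X=x,G,Y=0]=\theta\hat\alpha_G(x).\tag{3}$$

By (1), this gives $q_G(f)=\alpha_G(z)/\beta_G(z)$.

If $m=1$, take $\theta$ to be the normalizing constant. If $m>1$, let $X$ be uniform, and let $Y$ be independent of $X$ with $\Pr[Y=0]=(1+\tau)/8$. Make the attributes independent given $(X,Y)$. Each obeys (3) and puts its remaining mass in one extra group.

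Choose $\theta$ so that the groups in (3) have small constant total mass, conditionally on each $x$. The false discovery rate of each extra group is then close to $(1+\tau)/8$. This number lies strictly between $\tau/4$ and $1/4$, so for small $c$ the rate lies in $[t_i,t_i/\tau]$.

For claim 1, take $f(v)=z_v$ and $f(\bar v)=1-z_v$. By (2), all false discovery rates of attribute $i$ lie in $[t_i,t_i/\tau]$. The classifier accepts half of $\mathcal X$, so every selection rate is at least $\frac12\cdot\frac{3/4}{5/4}>\frac14$.

For claim 2, compare a constraint group with its reference group. Fairness gives $\alpha/\beta\ge t_i-\varepsilon$, and (2) gives $\kappa^2(g+T_ih)\ge-2\varepsilon$. ∎

The second lemma stores almost $\log_2(1/\eta)$ bits in a system with tolerance $\eta$. Fix a power of two $d\ge 2$ and let $R=2d$. For $1\le j<k\le r$ and digits $c,e\in\{0,\dots,d-1\}$, introduce variables $\pi_{je,kc}$. For $k\in[r]$, introduce variables $z_{kc}$. Set $T=\sum_{k,c}cR^{-k}z_{kc}$ and impose

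$$\sum_cz_{kc}=1,\qquad\sum_e\pi_{je,kc}=z_{kc},\qquad\sum_c\pi_{je,kc}=z_{je},\tag{4}$$

$$\Big|z_{kc}\big(T-(c+\tfrac14)R^{-k}\big)-\sum_{j<k}R^{-j}\sum_ee\,\pi_{je,kc}\Big|\le\tfrac14R^{-k}z_{kc}.\tag{5}$$

Each of these conditions is a pair of constraints of the form in Lemma 3.2.

**Lemma 3.3 (Decoding digits).** Every digit string $x$ gives a solution $z_{kc}=\mathrm I[x_k=c]$, $\pi_{je,kc}=z_{je}z_{kc}$. Conversely, suppose nonnegative variables satisfy (4) and (5) up to $\eta$. Then there is a string $x$ with

$$\sum_c\big|z_{kc}-\mathrm I[x_k=c]\big|\le3d(10d)^r\eta\qquad\text{for all }k.$$

*Proof.* The first claim holds because $0\le\sum_{j>k}x_jR^{-j}\le R^{-k}/2$.

For the converse, we choose the digits in order. Given $x_1,\dots,x_{k-1}$, let $x_k$ be a digit nearest to

$$\xi=R^k\Big(T-\sum_{j<k}x_jR^{-j}\Big)-\tfrac14 .$$

Put $\Delta_k=R^{-k}\sum_c|c-x_k|z_{kc}$. In (5), write $e=x_j+(e-x_j)$. Using (4) and $\sum_jR^{-j}\le1/d$, we get

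$$R^{-k}z_{kc}\big(|\xi-c|-\tfrac14\big)\le2\eta+\sum_{j<k}R^{-j}\sum_e|e-x_j|\,\pi_{je,kc}.$$

For $c\ne x_k$ we have $|\xi-c|\ge|c-x_k|/2$, and hence $|\xi-c|-\frac14\ge|c-x_k|/4$. Summing over these $c$ and using the last equation of (4) gives

$$\Delta_k/4\le3d\eta+\sum_{j<k}\Delta_j .$$

By induction, $\Delta_k\le12d\eta\,5^{k-1}$. The key point is that the growth factor $5$ does not depend on $d$.

Let $o_k=\sum_{c\ne x_k}z_{kc}$. Then $o_k\le R^k\Delta_k\le\frac{12}5d(10d)^k\eta$, and $|z_{kx_k}-1|\le o_k+\eta$. For $k<r$, the sum $2o_k+\eta$ is within the claimed bound.

To cover $k=r$ as well, we sharpen the constant. Since $\sum_jR^{-j}\le1/(2d-1)$ and $x_j\le d-1$, the term $2\eta$ above can be replaced by $\frac32\eta$. Since $\sum_e|e-x_j|\le d(d-1)/2$, the last equation of (4) costs at most $d\eta/4$. Both corrections vanish when $k=1$. Thus $\Delta_1\le4d\eta$ and $\Delta_k\le7d\eta+4\sum_{j<k}\Delta_j$, which gives $\Delta_k\le7d\eta\,5^{k-1}$. Therefore $2o_k+\eta\le\frac{14}5d(10d)^r\eta+\eta\le3d(10d)^r\eta$. ∎

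*Proof (of Theorem 3.1).* We may assume the circuit consists of NAND gates. Split its inputs into $m$ strings of $r=\lceil n/(m\log_2d)\rceil$ digits. Encode string $i$ by a copy of (4)–(5), with form $T_i$. An input bit is represented by the sum of the $z_{kc}$ over the digits $c$ in which that bit is $1$.

For a gate with inputs $u,u'$, add a variable $v$ and the constraints

$$v\ge1-u,\qquad v\ge1-u',\qquad v\le2-u-u',\qquad v\le1.$$

Require the output to be at least $1$. Assign these linear constraints to attribute $1$.

A satisfying assignment gives a Boolean solution in which every slack lies in $[0,1]$ and has $O(n)$ binary digits. From each constraint subtract $\sum_{l=0}^{O(n)}2^{-l}s_l$, with fresh variables $s_l$. The Boolean solution then extends to one with equality everywhere. For nonnegative variables, the new constraints imply the old ones.

Apply Lemma 3.2 with

$$\eta=\frac1{9d\,3^D(10d)^r},\qquad\varepsilon=\frac{\kappa^2\eta}2 .$$

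If the circuit is satisfiable, the algorithm outputs an $\varepsilon$-fair classifier.

Conversely, any $\varepsilon$-fair classifier gives a nonnegative solution up to $\eta$. Lemma 3.3 decodes an assignment that matches every input to within $3d(10d)^r\eta$. If the inputs of a gate are within $e\ge\eta$ of their true values, then its variable is within $3e$ of its true value. So the output variable is within $1/3$ of the true output. It is also at least $1-\eta$, so the assignment is satisfying.

We can therefore decide satisfiability by running the algorithm for its allotted time and checking its output. This takes time

$$2^{(1-\delta/m)(1+\log_d10)\,n+O(D)}\,\mathrm{poly}(S).$$

A large constant $d$ completes the proof. ∎

**Remark 3.4.** In these instances only $f=0$ has undefined rates. Since $\Pr[Y=0\mid X]\le1/3$, it is also the least accurate classifier. Declaring it fair would therefore not make $\varepsilon$-solutions easier to find.

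### 3.2 Optimal Reductions from $\rho$-Fair to Group-Fair

The instances above have a growing number of groups. For a fixed number, the cost is governed by the following object.

**Definition 3.5 (Ladder).** An *$\varepsilon$-ladder* of size $M$ consists of points $t_1<\dots<t_M$ in $[0,1]$ and a matrix $B\in[-1,1]^{M\times M}$ with zero diagonal such that

$$(t_j-t_i)B_{ij}\ge\varepsilon\qquad\text{for all }i\ne j.$$

Let $N_p(\varepsilon)$ be the largest size of an $\varepsilon$-ladder with $\operatorname{rank}B\le p$.

We use three elementary facts.

- **(F1)** $N_p(\varepsilon)\le1+1/\varepsilon$, since the points are $\varepsilon$-separated.
- **(F2)** $N_p(\varepsilon)\le C\,N_p(C\varepsilon)$ for integers $C\ge1$. To see this, keep the most populated of $C$ equal subintervals and stretch it.
- **(F3)** A matrix of rank at most $p$ with entries in $[-1,1]$ can be written as $B_{ij}=\langle y_i,b_j\rangle$ with $y_i,b_j\in[-1,1]^p$. Express each row in the rows of a nonsingular submatrix of order $\operatorname{rank}B$ with largest absolute determinant, and use Cramer's rule.

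**Theorem 3.6 (Characterization of the query complexity).** For every $p\ge2$ and $\tau\in(0,1]$,

$$\Omega\big(N_p(\varepsilon)\big)\le Q_p(\varepsilon)\le O\big(N_p(\varepsilon)\log(1/\varepsilon)\big).$$

The upper bound is attained by a deterministic reduction that asks only Group-Fair queries.

*Proof (upper bound).* Let $\eta=\varepsilon/2$. Let $P(s)$ be the Group-Fair program with constraints

$$(s-\eta)b_j-a_j\le0,\qquad\tau a_j-(s+\eta)b_j\le0\qquad(j\in[p]).$$

Its feasible classifiers are $\varepsilon$-fair. Let $\nu,\zeta\in\mathbb R^p_{\ge0}$ be the multipliers returned for the two families. Put $y_s=(\zeta-\nu)/\|\zeta+\nu\|_1$, or $y_s=0$ if both vanish. Call $(t,b)\in[0,1]\times[0,1]^p$ a *candidate* if

$$(t-s)\langle y_s,b\rangle>\gamma\eta\qquad\text{for every $s$ queried so far.}$$

Testing for candidates requires no queries.

> **Algorithm 1: An adaptive meta-algorithm for $\rho$-Fair**
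>
> 1. Query $P(0)$ and $P(1)$. Start a list containing the interval $[0,1]$.
> 2. Delete each interval that contains the first coordinate of no candidate.
> 3. If intervals remain, query all their midpoints, replace each interval by its two halves, and go to Step 2.
> 4. Output the most accurate classifier returned.

Since $|\langle y_s,b\rangle|\le1$, every interval of length at most $\gamma\eta$ is deleted. So there are $O(\log(1/\varepsilon))$ rounds.

For correctness, let $f^\star$ be $0$-fair, with selection rates $b^\star$ and $t^\star=\min_jq_j(f^\star)$. Suppose its error is below that of every classifier returned. Then, for every queried $s$, the multiplier-weighted sum of the constraints is positive at $f^\star$. Using $t^\star b_j^\star\le a_j(f^\star)$ and $\tau a_j(f^\star)\le t^\star b_j^\star$, we obtain

$$(t^\star-s)\langle\zeta-\nu,b^\star\rangle>\eta\langle\zeta+\nu,b^\star\rangle\ge\gamma\eta\|\zeta+\nu\|_1 .$$

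So $(t^\star,b^\star)$ is always a candidate, which contradicts termination.

It remains to count the intervals that survive Step 2 in one round. They have a common length $h$. Keep every second one, so that kept intervals are at least $h$ apart. Choose a candidate $(t_i,b_i)$ in each.

If the $i$-th kept interval is $[s,s']$, then $\langle y_s,b_i\rangle>0>\langle y_{s'},b_i\rangle$. Let $\bar y_i$ be the convex combination of $y_s$ and $y_{s'}$ that is orthogonal to $b_i$. For $j\ne i$ and $\sigma\in\{s,s'\}$, we have $0<(t_j-\sigma)/(t_j-t_i)\le2$. Hence

$$(t_j-t_i)\langle\bar y_i,b_j\rangle\ge\gamma\eta/2 .$$

This is a ladder of rank at most $p$. So at most $2N_p(\gamma\varepsilon/4)$ intervals survive, and (F2) gives the bound. ∎

*Proof (lower bound).* Take a largest $C\varepsilon$-ladder, for a large integer constant $C$. We may assume its size exceeds any fixed constant, since one query is always necessary.

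*Normalizing the ladder.* Factor it by (F3) and rescale all vectors to unit length. This loses at most a factor $p$ in the ladder inequality. By pigeonhole, keep a fraction of the indices, depending only on $p$, such that all pairs $(y_i,b_i)$ are very close to one of them.

That pair is orthonormal. An orthogonal map sends it to positive multiples of $(p-1,-1,\dots,-1)$ and $(1,\dots,1)$. Apply this map and multiply each $b_i$ by $\frac38\sqrt p$. Replace $t_i$ by $\tau/4+c't_i$ for a small $c'=c'(\tau)>0$. We now have $M=\Omega(N_p(\varepsilon))$ indices satisfying

$$b_i\in[\tfrac14,\tfrac12]^p,\qquad 0\le y_{i1}\le1,\qquad y_{ij}\le0\ \ (j\ge2),\qquad\langle y_i,b_i\rangle=0,$$

$$(t_i-t_k)\langle y_k,b_i\rangle\ge cC\varepsilon\qquad(i\ne k),$$

where $c>0$ does not depend on $C$.

*The classifiers.* Let $X=(Z,Y)$ be uniform on $[p]\times\{0,1\}$. Any values $0\le a_j\le b_j\le1/2$ are realized by some classifier. Let $f_i$ have selection rates $b_i$, false discovery rate $t_i/\tau$ in group $1$, and false discovery rate $t_i$ in all other groups. Each $f_i$ is $0$-fair.

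Suppose a mixture $f=\sum_iw_if_i$ is $\varepsilon$-fair, and let $s=\min_jq_j(f)$. Then

$$\sum_iw_i(t_i-s)b_{i1}\le\varepsilon,\qquad\sum_iw_i(t_i-s)b_{ij}\ge0\quad(j\ge2).$$

Let $t_k$ be nearest to $s$, so that $(t_i-s)/(t_i-t_k)\ge1/2$ for $i\ne k$. Combining the inequalities with coefficients $y_k$ gives

$$\varepsilon\ge\sum_iw_i(t_i-s)\langle y_k,b_i\rangle\ge(1-w_k)\,cC\varepsilon/2.\tag{6}$$

For large $C$, this forces $w_k>1/2$. Hence

$$\mathcal F_0=\mathrm{conv}\{(f_i+f_j)/2:i\ne j\}$$

contains no $\varepsilon$-fair classifier, while each $\mathcal F_k=\mathrm{conv}(\mathcal F_0\cup\{f_k\})$ contains a $0$-fair one.

*Counting queries.* Fix an oracle for $\mathcal F_0$. Each answer asserts one affine inequality on $\mathcal F_0$, and it remains valid for $\mathcal F_k$ unless $f_k$ violates that inequality. At most one $f_k$ can do so, since the midpoint of any two lies in $\mathcal F_0$.

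Let the oracle for $\mathcal F_k$ copy this answer whenever it is valid. Fix the coins of a reduction that makes $Q$ queries. For all but $Q$ values of $k$, it sees the same answers as on $\mathcal F_0$, and so it fails. Averaging over $k$ and the coins gives $Q\ge2M/3$. ∎

### 3.3 Dependence on the Number of Groups

The following bounds are proved in Section 4.

**Theorem 3.7 (Size of ladders).**

1. $N_2(\varepsilon)=\Omega(\varepsilon^{-1/2})$ and $N_3(\varepsilon)=\Omega(\varepsilon^{-0.515})$.
2. $N_p(\varepsilon)=\Omega\big(\varepsilon^{-1+O(p^{-1/3})}\big)$.
3. $N_p(\varepsilon)=O\big(\varepsilon^{-p/(p+2)}\big)$.
4. $N_p(\varepsilon)=O\big(\varepsilon^{-1+\Omega(p^{-1/2}\log^{-3/2}p)}\big)$.

With Theorem 3.6, this gives the three single-attribute rows of Table 1. The last row is proved in Appendix B.

## 4 Details of Section 3.3: Bounds on Ladders

For $p=2$, take $B_{ij}=t_j-t_i$ with spacing $\sqrt\varepsilon$. To do better, we add up kernels at many scales while reusing the same coordinates. Given vector-valued functions $u_k,w_k$, define

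$$E(s,t)=\sum_{j<k}\Big(\langle u_j(s)-u_j(t),w_k(t)\rangle+\langle u_k(s),w_j(t)-w_j(s)\rangle\Big).$$

Then $E(s,s)=0$. Expanding shows that, for some functions $\phi$ and $\psi$,

$$\sum_k\langle u_k(s),w_k(t)\rangle+E(s,t)=\Big\langle\sum_ku_k(s),\sum_kw_k(t)\Big\rangle+\phi(s)+\psi(t).\tag{7}$$

If the vectors lie in $\mathbb R^r$, this kernel has rank at most $r+2$, however many scales are used. All series below converge absolutely.

### 4.1 Three Groups

*Proof (of Theorem 3.7, part 1).* Let $\Lambda=1024$ and $\mu=\sqrt{3/(2\Lambda)}$. For $k\ge0$, set

$$u_k(s)=\sqrt2\,\mu^k\cos(\Lambda^ks),\qquad w_k(t)=\sqrt2\,\mu^k\sin(\Lambda^kt).$$

Writing $h=\theta-\sigma$, let

$$D(\sigma,\theta)=2\cos\sigma\sin\theta-\tfrac12(\sin2\sigma+\sin2\theta)=\sin h+\sin(\sigma+\theta)(1-\cos h).$$

On $[0,1]^2$, define

$$B(s,t)=2(t-s)+\sum_{k\ge0}\mu^{2k}D(\Lambda^ks,\Lambda^kt)+E(s,t).$$

This kernel is bounded and vanishes on the diagonal. It differs from (7) only by functions of one variable, so its rank is at most $3$.

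For $h\neq 0$ we have

$$\frac Dh\ge\frac{\sin|h|+\cos h-1}{|h|}\ge\max\Big\{1-|h|,\ -1,\ -\frac3{|h|}\Big\}.$$

The first bound uses $\sin x\ge x-x^2/2$ and $\cos x\ge1-x^2/2$. The third is immediate. The second follows from $\sin x\ge0$ and $1-\cos x\le x$ when $x\le\pi$, and from the third otherwise.

Fix $s\ne t$ and put $h_k=\Lambda^k|t-s|$. Choose $\ell\ge0$ with $1/32\le h_\ell<32$, and let $K=(3/2)^\ell$. Summing geometric series gives

$$2+\sum_{k<\ell}(3/2)^k=2K,\qquad\sum_{k>\ell}\frac{(3/2)^k}{h_k}\le0.05K.$$

Scale $k$ contributes $(3/2)^kD/h$ to $B(s,t)/(t-s)$. Hence:

- the linear term and the scales $k<\ell$ contribute at least $\frac{31}{32}\cdot2K$;
- scale $\ell$ contributes at least $-K$;
- the scales $k>\ell$ contribute at least $-0.15K$.

The cross terms satisfy

$$\frac{|E(s,t)|}{|t-s|}\le\frac{4\mu}{1-\mu}\sum_j(3/2)^j\min\{1,2/h_j\}\le0.16\,(3K+0.1K)<0.5K.$$

Altogether, $B(s,t)/(t-s)\ge K/4$.

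Let $\beta=\log(3/2)/\log\Lambda>0.0584$. Then $K\ge(32|t-s|)^{-\beta}$, so $(t-s)B(s,t)=\Omega(|t-s|^{2-\beta})$. Normalize $B$ and take equally spaced points. This gives a ladder of size $\Omega(\varepsilon^{-1/(2-\beta)})$, and $1/(2-\beta)>0.515$. ∎

### 4.2 Many Groups

*Proof (of Theorem 3.7, part 2).* We first recall why the triangular matrix $U_{cc'}=\mathrm I[c<c']$ of order $d=2^L$ has approximate rank $O(L^3)$, as shown in [4]. View $c$ and $c'$ as paths in a binary tree. Then $U_{cc'}$ counts the nodes where $c$ turns left and $c'$ turns right. So it is an inner product of vectors of norm at most $\sqrt L$.

The Johnson–Lindenstrauss lemma [12] preserves all inner products among $n$ vectors of the unit ball to within $\eta$, in dimension $O(\eta^{-2}\log n)$. It gives a matrix $\tilde U$ of rank $O(L^3)$ that is entrywise within $1/8$ of $U$. The matrix $H=\frac45(\tilde U-\tilde U^\top)$ has rank $r=O(L^3)$ and zero diagonal, and

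$$\tfrac12\le\operatorname{sign}(c'-c)\,H_{cc'}\le1\qquad(c\ne c').$$

Write $H_{cc'}=\langle u(c),w(c')\rangle$ in $\mathbb R^r$, and let $\mu=1/20$. For strings $x\in[d]^n$, put $u_k(x)=\mu^ku(x_k)$ and $w_k(x)=\mu^kw(x_k)$. Let $B(x,x')$ be the kernel (7). It has zero diagonal and rank at most $r+2$.

Suppose $x$ and $x'$ first differ at position $\ell$. All terms of $E$ with $j<\ell$ vanish. Each remaining term is $\mu^{j+k}$ times a signed sum of four entries of $H$. Therefore

$$\big|B(x,x')-\mu^{2\ell}H_{x_\ell x'_\ell}\big|\le\mu^{2\ell}\Big(\frac{\mu^2}{1-\mu^2}+\frac{4\mu}{(1-\mu)(1-\mu^2)}\Big)\le\frac{\mu^{2\ell}}4 .$$

So the sign of $B(x,x')$ follows the lexicographic order, and its magnitude lies in $[\frac14400^{-n},1]$.

Place the $d^n$ strings in this order at equally spaced points of $[0,1]$. They form a ladder with $\varepsilon=\frac14(400d)^{-n}$. Letting $n$ vary and using $\log_2400<9$, we get

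$$N_{r+2}(\varepsilon)=\Omega(\varepsilon^{-1+9/L}).\tag{8}$$

Choose $L=\Theta(p^{1/3})$ with $r+2\le p$. For bounded $p$ the claim is trivial. ∎

### 4.3 Upper Bounds

The first bound is a cap-packing argument in the style of Dudley [8].

*Proof (of Theorem 3.7, part 3).* Factor a largest ladder by (F3). Scale each $b_i$ up to the boundary of the cube, which preserves the ladder inequalities. Keep $M\ge N_p(\varepsilon)/(2p)$ indices whose $b_i$ lie on one facet. We work in the $(p-1)$-dimensional affine span of that facet.

At least $M/2-1$ consecutive gaps satisfy $t_{i+1}-t_i\le2/M$. For each such gap, $\langle y_i,\cdot\rangle$ is nonpositive on $K_i=\mathrm{conv}(b_1,\dots,b_i)$ and at least $\varepsilon M/2$ at $b_{i+1}$. So $b_{i+1}$ is at distance at least $h=\varepsilon M/(2\sqrt p)$ from $K_i$. By (F1), $h\le1$.

The unit ball around $b_{i+1}$ thus has a cap of height $h$ outside the unit neighborhood of $K_i$. This cap has volume $\Omega(h^{p/2})$. The neighborhoods are nested and have bounded volume, so $(M/2-1)(\varepsilon M)^{p/2}=O(1)$. The claim follows. ∎

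The second bound uses a lemma proved in Appendix A.

**Lemma 4.1 (Triangular signs and a large diagonal).** Let $A\in[-1,1]^{n\times n}$ have rank at most $p$. Suppose $A_{ii}\ge3/4$ and $(j-i)A_{ij}\ge0$ for all $i,j$. Then $n\le n_0$, where $\log n_0=O(\sqrt p\log^{3/2}p)$.

*Proof (of Theorem 3.7, part 4).* Take a ladder of size $M\ge2$. For an interval $J$ of indices, let $\omega(J)=\max_{i,j\in J}|B_{ij}|$. Suppose $\omega(J)\le w$. Cut $J$ greedily into maximal intervals with $\omega\le3w/4$, and pair up consecutive pieces.

The $u$-th pair contains indices $i_u,j_u$ with $|B_{i_uj_u}|>3w/4$. On the pairs where this entry is positive, the matrix $A_{uv}=B_{i_uj_v}/w$ satisfies Lemma 4.1. On the other pairs it does so after negating it and reversing the order. So there are at most $R=4n_0+1$ pieces.

Apply this subdivision $k=\lfloor\log_R(M/2)\rfloor$ times, starting from $w=1$. We get at most $M/2$ intervals, each with $\omega\le(3/4)^k$. At least $M/2$ pairs of consecutive indices lie in a common interval, and one of them has gap at most $2/M$. Hence

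$$\varepsilon\le\frac2M\Big(\frac34\Big)^k=O(M^{-1-\alpha}),\qquad\alpha=\frac{\log(4/3)}{\log R}.$$

Thus $M=O(\varepsilon^{-1+\alpha/2})$, as required. ∎

## 5 Conclusion and Discussion

Under SETH, the exponent $m$ of the meta-algorithm in [7] cannot be lowered. For one attribute with a fixed number of groups, the number of linear programs can be reduced by a polynomial factor, and Algorithm 1 is optimal up to a logarithm. The full square-root saving is available only for two groups.

The two kinds of lower bound have different scopes. Theorem 3.1 is conditional and uses many groups, but it applies to all algorithms over the class of all classifiers. The query bounds are unconditional and use a fixed number of groups, but they concern reductions that work for arbitrary convex classes. Our upper bounds count queries and do not charge for computation between them.

We have not determined the exact exponent for any $p\ge3$, nor its exact rate of convergence to $1$. By (8), a deficit of $p^{-\beta}$ for some $\beta<1/2$ would show that the triangular matrix of order $d$ has approximate rank $\Omega(\log^{1/\beta}d)$. This would improve the $\Omega(\log^2d)$ bound of [4].

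## A Proof of Lemma 4.1

The proof combines three known tools: testing a triangular sign pattern against the Hilbert matrix [13, 18], decomposing a measure by Gaussian tilts [9], and extracting a linear coefficient by Bernstein's inequality, as in Pisier's $K$-convexity estimate [17].

Say that $S\subseteq[n]$ has *width* $\Gamma>0$ if, on $S\times S$,

$$A_{ij}/\Gamma=\langle y_i,b_j\rangle+\phi_i+\psi_j$$

for some reals $\phi_i,\psi_j$ and vectors $y_i,b_j$ in the unit ball of $\mathbb R^p$. By (F3), $[n]$ has width $p$. Singletons have every width. If $S$ contains two indices $i\ne j$, then

$$\tfrac12\le A_{ii}+A_{jj}-A_{ij}-A_{ji}=\Gamma\langle y_i-y_j,b_i-b_j\rangle\le4\Gamma.$$

In that case $\Gamma\ge1/8$ and $|\phi_i+\psi_j|\le9$. After shifting, we may assume $|\phi_i|,|\psi_j|\le18$.

Let $\lambda=2\lceil C\sqrt{p\log p}\,\rceil$ for a large absolute constant $C$. We show that every set $S$ of width $\Gamma$ has a subset of width $\Gamma/2$ and size at least $e^{-O(\lambda)}|S|$. After $O(\log p)$ such steps only a singleton can remain, which proves the lemma.

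If $|S|<k:=2^\lambda$, a singleton suffices. Otherwise, discard at most half of $S$ and divide the rest into $k$ consecutive blocks of equal size. We identify the blocks $I$ with $1,\dots,k$.

**Tilting each block.** For a standard Gaussian $g\in\mathbb R^p$, define a distribution on $I$ by

$$\mu_{I,g}(i)\propto\exp\big(\sqrt\lambda\langle g,y_i\rangle+\theta_i\big).$$

Choose $\theta$ to minimize $\mathbb E\log\sum_{i\in I}\exp(\sqrt\lambda\langle g,y_i\rangle+\theta_i)$ subject to $\sum_{i\in I}\theta_i=0$. The minimum exists because the objective is at least $\max_i\theta_i$. By stationarity, $\mathbb E\mu_{I,g}$ is uniform.

Let $m_I(g)$ be the mean of $y_i$ under $\mu_{I,g}$, and let $\Sigma_I$ be its expected covariance. Then $\operatorname{tr}\Sigma_I\le1$. Gaussian integration by parts gives

$$\mathbb E[m_I(g)g^\top]=\sqrt\lambda\,\Sigma_I .$$

The mutual information of $i$ and $g$ is at most the symmetrized KL divergence between their joint law and the product of their marginals. That divergence equals $\sqrt\lambda\,\mathbb E\langle g,y_i\rangle=\lambda\operatorname{tr}\Sigma_I\le\lambda$.

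Define $\mu'_{I,g}$, $m'_I$ and $\Sigma'_I$ in the same way from the vectors $b_i$.

**Using the sign pattern.** Let $g,g'$ be standard Gaussians with correlation $\rho\in[-1,1]$. Given them, independently draw $i_I\sim\mu_{I,g}$ and $j_I\sim\mu'_{I,g'}$ for all blocks. Set

$$F(\rho)=\mathbb E\sum_{I\ne J}\frac{A_{i_Ij_J}}{\Gamma\,|I-J|}.$$

The sign pattern gives $|A_{i_Ij_J}|/|I-J|=A_{i_Ij_J}/(J-I)$. Also, $A_{ij}/\Gamma$ is the inner product of $(y_i,\phi_i,1)$ and $(b_j,1,\psi_j)$, which have norm $O(1)$. By Hilbert's inequality, the matrix with off-diagonal entries $1/(J-I)$ and zero diagonal has operator norm at most $\pi$. Hence $|F(\rho)|=O(k)$.

Expand $m_I$ and $m'_J$ in Hermite polynomials. This gives $F(\rho)=\sum_lF_l\rho^l$, where

$$\sum_{l\ge1}|F_l|\le\sum_{I\ne J}\frac1{|I-J|}=O(k\lambda),\qquad F_1=\lambda\sum_{I\ne J}\frac{\operatorname{tr}(\Sigma_I\Sigma'_J)}{|I-J|}.$$

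Truncating at degree $\lceil\log_2\lambda\rceil$ changes $F$ by $O(k)$ on $[-\frac12,\frac12]$. Bernstein's inequality states that $|P'(0)|\le2\deg(P)\max_{[-1/2,1/2]}|P|$ for every polynomial $P$. Therefore $F_1=O(k\log\lambda)$.

**Finding a good window.** For each integer $\ell\in[\lambda/2,\lambda]$, partition the blocks into windows of $2^\ell$ consecutive blocks. Let $\Sigma_W$ and $\Sigma'_W$ be the averages of $\Sigma_I$ and $\Sigma'_I$ over a window $W$. Every $\operatorname{tr}(\Sigma_I\Sigma'_J)$ lies in $[0,1]$, and two blocks in a common window satisfy $|I-J|<2^\ell$. Hence

$$\sum_\ell\ \operatorname*{avg}_{|W|=2^\ell}\operatorname{tr}(\Sigma_W\Sigma'_W)\le\frac{2F_1}{k\lambda}+2^{1-\lambda/2}.$$

So some window has $\operatorname{tr}(\Sigma_W\Sigma'_W)=O(\lambda^{-2}\log\lambda)$. For large $C$, this is less than $1/(64p)$.

Add a tiny multiple of the identity to both matrices, preserving this inequality. Let $P$ be the positive definite solution of $P\Sigma_WP=\Sigma'_W$, and let $T=P^{1/2}$. Then $T\Sigma_WT=T^{-1}\Sigma'_WT^{-1}=:\Xi$, and

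$$\operatorname{tr}\Xi\le\sqrt{p\operatorname{tr}\Xi^2}=\sqrt{p\operatorname{tr}(\Sigma_W\Sigma'_W)}\le\tfrac18 .$$

**Extracting the subset.** Draw $I\in W$ and $i\in I$ uniformly. Given $i$, draw $g$ and $g'$ independently from their conditional laws under the two tiltings. Consider the event

$$\|T(y_i-m_I(g))\|^2+\|T^{-1}(b_i-m'_I(g'))\|^2\le\tfrac12 .$$

The left side has expectation at most $1/4$, so the event has probability at least $1/2$. Given $I$, the mutual information between $i$ and $(g,g')$ is at most $2\lambda$.

Let $\sigma$ be the probability of the event when $i$ is resampled uniformly from $I$. The data-processing inequality gives $\frac12\log(1/\sigma)\le2\lambda+\log2$, so $\sigma\ge e^{-4\lambda}/4$. Fix $I,g,g'$ for which at least this fraction of $I$ satisfies the event, and let $S'$ be the set of those indices. Then $|S'|\ge e^{-O(\lambda)}|S|$.

For $i,j\in S'$, the vectors $\sqrt2\,T(y_i-m_I(g))$ and $\sqrt2\,T^{-1}(b_j-m'_I(g'))$ lie in the unit ball. Their inner product is $2\langle y_i,b_j\rangle$ plus a function of $i$ and a function of $j$. So $S'$ has width $\Gamma/2$. ∎

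## B Lower Bound for Multiple Sensitive Attributes

**Corollary B.1 (Multiple attributes).** Fix $m\ge1$, $p\ge2$ and $\tau\in(0,1)$. For $m$ attributes with $p+1$ groups each, every reduction makes $\Omega(N_p(\varepsilon)^m)$ queries.

*Proof.* Let $f_1,\dots,f_M$ be as in the lower bound of Theorem 3.6. Take $C$ large enough that (6) forces $1-w_k<1/(2m)$.

Let $X=(U,Y)$, where $Y$ is a fair coin independent of $U\in\{0\}\cup([m]\times[p])$. Give $U$ full support, with $\Pr[U=0]$ a constant close to $1$. Set $Z_i=j$ if $U=(i,j)$ for some $j$, and $Z_i=p+1$ otherwise.

For $\mathbf k\in[M]^m$, let $f_{\mathbf k}$ act as $f_{k_i}$ on $U\in\{i\}\times[p]$. On $U=0$, give it selection rate $1/2$ and false discovery rate $(1+\tau)/8$. The last group of attribute $i$ then has false discovery rate close to $(1+\tau)/8$. For small $c'$, this lies in $[t_{k_i},t_{k_i}/\tau]$. So every $f_{\mathbf k}$ is $0$-fair.

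Suppose a mixture of the $f_{\mathbf k}$ is $\varepsilon$-fair. Apply (6) to each of the $m$ marginals of its weights. By a union bound, a single $\mathbf k$ has weight greater than $1/2$. So the convex hull of the midpoints of distinct $f_{\mathbf k}$ contains no $\varepsilon$-fair classifier. The query-counting argument of Theorem 3.6 now gives the bound $2M^m/3$. ∎
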